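# A Short Proof and a Correction of the Limit-Point Theorem for Parameter-Expanded Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract:** PX-CD and PXI-CD are coordinate-descent algorithms of Mathur, Moka and Botev for fitting variance-component models. Both minimize an expanded objective that majorizes the negative log-likelihood. We give a short, self-contained proof of their limit-point theorem, in a corrected form, from one algebraic identity. For nonzero positive semi-definite components and exact updates, either the objective tends to $-\infty$, or every limit point is a coordinate-wise minimum of the expanded objective and a Karush–Kuhn–Tucker point of the original problem. If the response lies outside the span of the non-identity components, the iterates and their objective values are bounded. The correction is necessary: two examples show that limit points need not be coordinate-wise minima of the negative log-likelihood itself, as the published statement asserts.

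**Keywords:** variance components; coordinate descent; majorization; stationary points

## 1. Introduction

A variance-component model describes a Gaussian response whose covariance is an unknown non-negative combination of known matrices. Once the fixed effects are removed, we observe $y\in\mathbb R^n$ from $\mathcal N(0,\Omega)$, where

$$\Omega=\Omega(\gamma)=\sum_{k=0}^m\gamma_kV_k .$$

Throughout, $V_0=I_n$ and $V_1,\dots,V_m$ are nonzero positive semi-definite matrices. Maximum likelihood estimation is the problem

$$\min_{\gamma\in\mathcal D}\ G(\Omega):=y^\top\Omega^{-1}y+\ln\det\Omega,\qquad \mathcal D:=\{\gamma\ge0:\Omega(\gamma)\succ0\}. \tag{1}$$

Mathur, Moka and Botev [1] proposed two coordinate-descent (CD) algorithms for (1), called PX-CD and PXI-CD, which work with an expanded objective $H\ge G$. Their Theorem 1 asserts that either $G\to-\infty$ along the iterates or every limit point is a coordinate-wise minimum. It also asserts that the iterates are bounded, and the first alternative impossible, when $y$ lies outside the sum $\mathcal S$ of the column spaces of $V_1,\dots,V_m$.

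The proof in [1] has three ingredients. A lemma based on generalized eigenvalue and singular value decompositions shows that each update is unique. Tseng's theorem on block CD [2, Proposition 5.1] then identifies the limit points, and a coercivity lemma of Zhou et al. [3, Lemma 3] gives boundedness. The related general results of Bertsekas [4, Proposition 2.7.1] and Razaviyayn, Hong and Luo [5, Theorem 2] also rely on unique updates. They assume an objective that is continuous on a closed product set, whereas $G$ is undefined at singular covariances.

In this paper, we replace the uniqueness lemma and the general convergence theory with an exact formula for the decrease of $H$ in one update. The formula rules out singular limit points, yields the optimality conditions, and shows that the steps vanish near a limit point. Boundedness follows from the Cauchy–Schwarz inequality. No result from the references is used in the proof.

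**The published statement needs one correction.** The argument in [1] concerns coordinate-wise minima of $H$ until its final sentence, which transfers the conclusion to $G$. The transferred claim is false, as we show by example. We prove the theorem for $H$, for both algorithms and with no added hypothesis. For $G$, the valid conclusion is the Karush–Kuhn–Tucker (KKT) conditions.

Several of our ideas have precedents. The closest is in Hong et al. [6, Section 6], who treat convex problems with Lipschitz gradients and measure the progress of an exact update by the change in the gradient. We use the change in $\Omega^{-1}y$, for which there is an identity and no Lipschitz constant is needed. Following a subsequence through one cycle is standard [2,4,5], and our boundedness argument condenses the projection argument of [3].

Section 2 describes the algorithms and gives the counterexamples. Section 3 contains the identity and the proof of the theorem, and Section 4 concludes.

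## 2. Parameter-Expanded CD

For $A\succeq0$, write $\|v\|_A=(v^\top Av)^{1/2}$, which is a seminorm. For $\Omega,C\succ0$, the expanded objective is

$$H(\Omega,C):=y^\top\Omega^{-1}y+\operatorname{tr}(C^{-1}\Omega)+\ln\det C-n,$$

where in [1] the matrix $C=\Omega(\tilde\gamma)$ carries the extra parameters $\tilde\gamma$. Applying $\ln\lambda\le\lambda-1$ to the eigenvalues of $C^{-1}\Omega$ gives

$$H(\Omega,C)\ge H(\Omega,\Omega)=G(\Omega). \tag{2}$$

The partial derivative of $H$ with respect to $\gamma_k$ is

$$s_k(\Omega,C):=\operatorname{tr}(C^{-1}V_k)-\|\Omega^{-1}y\|_{V_k}^2,$$

and that of $G$ is $s_k(\Omega,\Omega)$. The KKT conditions for (1) are therefore

$$s_k(\Omega,\Omega)\ge0,\qquad \gamma_k\,s_k(\Omega,\Omega)=0,\qquad k=0,\dots,m. \tag{3}$$

### 2.1. Updating Regime

One cycle takes $\gamma=\gamma^{(t)}\in\mathcal D$ to $\gamma^+=\gamma^{(t+1)}$ by updating coordinates $0,\dots,m$ in turn. Suppressing $t$, put

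$$\Omega_k:=\sum_{j<k}\gamma_j^+V_j+\sum_{j\ge k}\gamma_jV_j,\qquad u_k:=\Omega_k^{-1}y,\qquad k=0,\dots,m+1 .$$

Thus $\Omega_0=\Omega^{(t)}$ and $\Omega_{m+1}=\Omega^{(t+1)}$. Update $k$ is

$$\gamma_k^+\in\arg\min_x\ H\big(\Omega_k+(x-\gamma_k)V_k,\ C_k\big),\qquad 
C_k:=\begin{cases}\Omega_0&\text{for PX-CD},\\ \Omega_k&\text{for PXI-CD},\end{cases} \tag{4}$$

where $x$ ranges over the non-negative values that keep the covariance positive definite. As in [1], speaking of the CD sequence presupposes that these minima are attained. We verify below that they are when $y\notin\mathcal S$.

With $T_k:=\operatorname{tr}(C_k^{-1}V_k)>0$, the first-order conditions for (4) are

$$\sigma_k:=T_k-\|u_{k+1}\|_{V_k}^2\ge0,\qquad \gamma_k^+\sigma_k=0. \tag{5}$$

### 2.2. Coordinate-Wise Minima

Following [1, Section 2.2], a point is a *coordinate-wise minimum* of a function if no feasible change of a single coordinate lowers its value. Since $H$ lies above $G$, this property need not pass from $H$ to $G$.

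In both examples below, $m=1$ and $y\notin\mathcal S$. Each sub-problem (4) is a linear function plus at least one term $c/(x+d)$ with $c>0$ and $d\ge0$. It is therefore strictly convex, and (5) determines its solution.

**Example 1** (A Limit That Is a Maximum along a Coordinate). Let $n=5$ and

$$V_1=\operatorname{diag}(9,1,0,0,0),\qquad y=(0,4,1,1,1)^\top,\qquad \gamma^{(0)}=(3,1).$$

Then $\Omega=\operatorname{diag}(12,4,3,3,3)$ and $\Omega^{-1}y=(0,1,\frac13,\frac13,\frac13)^\top$, so

$$s_0(\Omega,\Omega)=\tfrac43-\tfrac43=0,\qquad s_1(\Omega,\Omega)=1-1=0.$$

Both algorithms stay at $(3,1)$ forever. However,

$$g(x):=G(3I+xV_1)=\frac{16}{3+x}+\ln(3+9x)+\ln(3+x)+\text{const}$$

has $g'(1)=0$ and $g''(1)=\frac12-\frac9{16}-\frac1{16}=-\frac18$. The limit is a strict local *maximum* of $G$ along $\gamma_1$.

The failure is not confined to exceptional starting points.

**Example 2** (Failure on an Open Set of Starting Points). Let $n=10$ and

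$$V_1=\operatorname{diag}(9,1,0,\dots,0),\qquad y=(0,3,1,0,\dots,0)^\top .$$

From $\gamma=(a,b)$, the first update returns the positive root $x$ of

$$\frac9{(x+b)^2}+\frac1{x^2}=\frac1{a+9b}+\frac1{a+b}+\frac8a,$$

which depends continuously on $(a,b)$. The second update returns $0$ whenever

$$\frac9{c+9b}+\frac1{c+b}>\frac9{x^2},$$

where $c=a$ for PX-CD and $c=x$ for PXI-CD.

If $b=0$ and $a>0.81$, then $x=\sqrt a$ and this inequality holds for both algorithms. A cycle thus maps $(a,0)$ to $(\sqrt a,0)$. By continuity, every positive starting point close enough to $(1,0)$ is mapped in one cycle to some $(x,0)$ with $x>0.81$. The iterates then converge to $(1,0)$, which is not a coordinate-wise minimum of $G$ because

$$G(I+V_1)=\tfrac{11}2+\ln20<10=G(I).$$

## 3. Convergence

### 3.1. Decrease in One Update

The following identity is the familiar completion of the square for $y^\top\Omega^{-1}y$.

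**Lemma 1.** *Let $\gamma,\gamma'\in\mathcal D$ have covariances $\Omega,\Omega'$, and put $u=\Omega^{-1}y$ and $v=(\Omega')^{-1}y$. For every $C\succ0$,*

$$H(\Omega,C)-H(\Omega',C)=\|u-v\|_\Omega^2+\sum_{k=0}^m(\gamma_k-\gamma_k')\,s_k(\Omega',C). \tag{6}$$

**Proof.** Since $\Omega u=\Omega'v=y$, the first term on the right equals $y^\top u-y^\top v+v^\top(\Omega-\Omega')v$. The sum equals $\operatorname{tr}\big(C^{-1}(\Omega-\Omega')\big)-v^\top(\Omega-\Omega')v$. Adding the two gives the left side. □

By (5) and (6), update $k$ lowers $H$ by a sum of two non-negative terms:

$$\Delta_k:=H(\Omega_k,C_k)-H(\Omega_{k+1},C_k)=\|u_k-u_{k+1}\|_{\Omega_k}^2+\gamma_k\sigma_k. \tag{7}$$

Between updates, $C$ is either kept or reset to the current covariance. By (2), a reset cannot increase $H$, and it makes $H$ equal to $G$. Each cycle starts with a reset, so

$$\sum_{k=0}^m\Delta_k\le G(\Omega^{(t)})-G(\Omega^{(t+1)}). \tag{8}$$

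### 3.2. Limit Points

**Theorem 1** (Limit Points of PX-CD and PXI-CD). *Let $V_0=I_n$, let $V_1,\dots,V_m$ be nonzero and positive semi-definite, and let $\{\gamma^{(t)}\}_{t\ge0}\subset\mathcal D$ be generated by either version of (4).*

*(a) Either $G(\Omega^{(t)})\to-\infty$, or every limit point $\gamma^*$ lies in $\mathcal D$, satisfies the KKT conditions (3), and gives a coordinate-wise minimum $(\gamma,\tilde\gamma)=(\gamma^*,\gamma^*)$ of $H$. In fact, with $\Omega^*=\Omega(\gamma^*)$, for all $\gamma\in\mathcal D$ and $C\succ0$,*

$$H(\Omega(\gamma),\Omega^*)\ge H(\Omega^*,\Omega^*)\qquad\text{and}\qquad H(\Omega^*,C)\ge H(\Omega^*,\Omega^*). \tag{9}$$

*(b) If $y\notin\mathcal S$, then the minima in (4) are always attained, $\{\gamma^{(t)}\}$ is bounded, and $G(\Omega^{(t)})$ is bounded below.*

**Proof.** By (8), $G(\Omega^{(t)})$ is non-increasing.

(a) Suppose that it does not tend to $-\infty$. Then it converges, and (8) shows that every $\Delta_k\to0$ as $t\to\infty$. Let $\gamma^*$ be a limit point.

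*Step 1: $\Omega^*$ is nonsingular.* For $j\le k$ we have $\gamma_kV_k\preceq\Omega_j$. In particular $\gamma_kV_k\preceq C_k$, so (5) gives $\gamma_k\|u_{k+1}\|_{V_k}^2\le\gamma_kT_k\le n$. By the triangle inequality and (7),

$$\|u_0\|_{\gamma_kV_k}\le\|u_{k+1}\|_{\gamma_kV_k}+\sum_{j\le k}\|u_j-u_{j+1}\|_{\Omega_j}\le\sqrt n+\sum_{j\le k}\sqrt{\Delta_j}.$$

Hence $y^\top\Omega_0^{-1}y=\sum_k\|u_0\|_{\gamma_kV_k}^2$ is bounded in $t$. It follows that $\ln\det\Omega_0=G(\Omega_0)-y^\top\Omega_0^{-1}y$ is bounded below, and so $\Omega^*\succ0$.

*Step 2: $\gamma^*$ satisfies (3).* Take limits along a subsequence on which $\gamma^{(t)}\to\gamma^*$, and put $u^*=(\Omega^*)^{-1}y$. Suppose that $\Omega_k\to\Omega^*$, which holds for $k=0$. Then $C_k\to\Omega^*$ and $u_k\to u^*$.

Both terms in (7) tend to zero. Since $\Omega^*\succ0$, the first gives $u_{k+1}\to u^*$, and hence $0\le\sigma_k\to s_k(\Omega^*,\Omega^*)$. The second then gives $\gamma_k^*s_k(\Omega^*,\Omega^*)=0$. This is (3) for coordinate $k$. Moreover, by the definitions of $H$ and $\Delta_k$,

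$$(\gamma_k^+-\gamma_k)\,T_k=y^\top(u_k-u_{k+1})-\Delta_k\to0,$$

while $T_k\to\operatorname{tr}\big((\Omega^*)^{-1}V_k\big)>0$. Thus $\Omega_{k+1}\to\Omega^*$, and induction gives (3) for every $k$.

*Step 3: $\gamma^*$ satisfies (9).* Take $\gamma'=\gamma^*$ and $C=\Omega^*$ in (6). Its right side is non-negative by (3), which proves the first inequality. The second is (2).

(b) Let $z\ne0$ be the orthogonal projection of $y$ onto $\mathcal S^\perp$. Every $\gamma\in\mathcal D$ satisfies $\Omega z=\gamma_0z$, so $\gamma_0>0$. By Cauchy–Schwarz,

$$y^\top\Omega^{-1}y\ge\frac{(y^\top z)^2}{z^\top\Omega z}=\frac{\|z\|^2}{\gamma_0}. \tag{10}$$

All eigenvalues of $\Omega$ are at least $\gamma_0$, and therefore

$$G(\Omega)\ge\Big[\frac{\|z\|^2}{\gamma_0}+(n-1)\ln\gamma_0\Big]+\ln\lambda_{\max}(\Omega)\ge\Big[\frac{\|z\|^2}{\gamma_0}+n\ln\gamma_0\Big].$$

Both brackets are bounded below on $\gamma_0>0$. The second shows that $G$ is bounded below. The first, together with $G(\Omega^{(t)})\le G(\Omega^{(0)})$, shows that $\lambda_{\max}(\Omega^{(t)})$ is bounded. This bounds the iterates, because $\gamma_k\lambda_{\max}(V_k)\le\lambda_{\max}(\Omega)$.

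Finally, the function minimized in (4) is continuous, and it tends to $\infty$ as $x\to\infty$ because $T_k>0$. For $k\ge1$ its domain is $[0,\infty)$. For $k=0$ its domain is $(0,\infty)$, and it tends to $\infty$ as $x\downarrow0$ by (10). In each case the minimum is attained. □

### 3.3. Rank-One Components

The published conclusion about $G$ does hold along any coordinate with $V_k=vv^\top$. Let $\gamma^*\in\mathcal D$ satisfy (3), and move $\gamma_k^*$ to a feasible value $x=\gamma_k^*+\delta$. With $T=v^\top(\Omega^*)^{-1}v$, feasibility gives $1+\delta T>0$. The standard rank-one update formulas and the bound $\ln w\ge1-1/w$ yield

$$G(\Omega^*+\delta V_k)-G(\Omega^*)=\ln(1+\delta T)-\frac{\delta\,(v^\top u^*)^2}{1+\delta T}\ge\frac{x\,s_k(\Omega^*,\Omega^*)}{1+\delta T}\ge0 .$$

In Examples 1 and 2, $V_1$ has rank two, which is therefore the smallest rank at which the conclusion can fail.

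## 4. Conclusions

The limit-point analysis of PX-CD and PXI-CD reduces to the decrease formula (7). Unless the objective tends to $-\infty$, every limit point of either exact algorithm has a nonsingular covariance, minimizes $H$ in each of its two blocks, and is a KKT point of (1). The condition $y\notin\mathcal S$ guarantees that limit points exist and that the objective stays bounded. Coordinate-wise minimality of $G$ holds along rank-one components but fails in general. Like [1], we make no claim that the whole sequence converges.
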